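# EXISTENCE OF A BAD LOCAL MINIMUM AT EVERY DEPTH WITH A FIXED NUMBER OF SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For smooth activations, bad local minima on a set of data of positive measure have been constructed with 7 samples for two layers and with 34 samples for three layers. We ask whether this number has to grow with the depth. For seven standard activations it does not, and we find its exact value for networks of width one. At every depth $L\ge3$, it is **3** for GELU, SiLU, Swish and Mish, **5** for SoftPlus, and **6** for Tanh and Sigmoid. Wider networks also have bounds independent of the depth. In particular, every non-monotone data set of three points gives a bad local minimum in every GELU network with scalar input and output.

## 1 INTRODUCTION

A network can be over-parameterized by adding neurons or by adding layers. For smooth activations, adding neurons does not remove bad local minima. Anonymous (n.d.) constructs a local minimum of a network of width one and copies its neurons into wider networks. The number of samples in this construction is independent of the width, but it rises from 7 for two layers to 34 for three layers. General depth and attracting minima are left there as future work.

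The rise is built into the method. One lists the derivatives of the network with respect to its weights, and takes enough samples to prescribe their inner products with the residual. A network of width one and depth $L$ has $2L$ weights. If its first derivatives are independent on $N$ samples, a critical point with positive loss requires $N>2L$.

This leaves open whether depth does what width cannot: **for a fixed number of samples, is a sufficiently deep network free of bad local minima for almost all data?** A counterexample must lie where the Jacobian loses rank, although it has arbitrarily many more columns than rows, and it must survive perturbation of the data. We construct such minima for all seven activations named in Anonymous (n.d.).

| Reference | Activation | Depth | Width | Samples | Data |
|---|---|---|---|---|---|
| Ding et al. (2022) | smooth | any | last $\ge2$ | $N\ge3$ | zero measure |
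| Ding et al. (2022) | Sigmoid | 2 | wide | $N\ge5$ | positive measure |
| Anonymous | analytic, with conditions | 2 | $\ge2$ | $N\ge7$ | positive measure |
| Anonymous | analytic, with conditions | 3 | $\ge2$ | $N\ge34$ | positive measure |
| Theorem 1 | GELU, SiLU, Swish, Mish | any | any | $N=3$, optimal | open set¹ |
| Theorem 2 | SoftPlus | any | 1 | $N\ge5$, optimal | open set¹ |
| Theorem 2 | SoftPlus | any | any | $N\ge6$ | open set¹ |
| Theorem 3 | Tanh, Sigmoid | any | 1 | $N\ge6$, optimal for $L\ge3$ | open set² |
| Theorem 4 | Tanh, Sigmoid | any | $\le d$ | $N\ge8d^3$ | open set |

Table 1: Bad local minima with scalar input. ¹The same set works for all architectures in the row. ²The sets for all depths have a common point.

Our contributions are the following.

- We construct bad local minima on open sets of data with a number of samples independent of the depth.
- At width one we prove matching lower bounds, and the minima are attracting.
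- For Tanh and Sigmoid we obtain attracting bad local minima at every fixed width, however large the depth.

Sections 4–6 treat the three families of activations, and Section 7 gives the lower bounds. The longer proofs are in the Appendix.

## 2 RELATED WORKS

### 2.1 Existence of a local minimum

With a piecewise linear activation, a layer can act on the data as an exact affine map. This yields bad local minima at any depth (Yun et al., 2019; He et al., 2020). Nonlinear analytic activations have no affine pieces. For smooth activations, Auer et al. (1996) study a single neuron, and Ding et al. (2022) treat any depth with labels in a set of measure zero. Ding et al. also show that one or two samples give no bad local minimum for a wide class of activations. Theorem 5(i) is a version of that fact for our setting.

Copying neurons is due to Fukumizu & Amari (2000). Petzka & Sminchisescu (2021) extend it to deep networks, and Ding et al. (2026) analyze the resulting plateaus for two layers. Lemma 3 is a form of this technique. The use of a smooth neuron as an approximate identity is familiar from Kidger & Lyons (2020). Viewing layers as pieces of a controlled flow is standard, and our SoftPlus minima resemble the abnormal extremals of control theory (Agrachev & Sachkov, 2004).

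### 2.2 Existence of a local valley

A layer with at least $N$ neurons excludes bad valleys under various hypotheses (Venturi et al., 2019; Nguyen, 2019; Li et al., 2022). Li et al. also construct bad basins in narrow two-layer networks. Josz & Li (2023) study deep Sigmoid networks of width one with a single sample. Theorem 4 shows that depth cannot replace the wide layer.

## 3 NOTATION AND SETUP

The network has scalar input and output, $L\ge2$ layers, and $H=L-1$ hidden layers of widths $d_1,\dots,d_H$:
$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l),\qquad F=z_L .$$
It is *narrow* if every $d_l=1$, and we then write $w_l$ for $W_l$. The data are $X,Y\in\mathbb R^N$, and the entries of $X$ are always distinct. Functions and products act entrywise. The residual is $R=F(X)-Y$, and the loss is $\mathcal R=\|R\|^2$.

**Definition 1.** *A local minimum is* bad *if its loss exceeds $\inf\mathcal R$. It is* attracting *if the loss is constant on every continuous path that starts there and does not increase the loss.*

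Suppose the minimizers of $\mathcal R$ over an open set of weights form a nonempty set that is closed in the whole weight space. A non-increasing path cannot leave this set, so its points are attracting local minima.

We use one test for badness repeatedly. If $s\ne0$ is a limit of output vectors, so is every multiple of $s$. Hence $\inf\mathcal R\le\|Y\|^2-\langle Y,s\rangle^2/\|s\|^2$. Suppose that $r\perp X$ and
$$|\langle X-r,s\rangle|>\|X\|\,\|s\|.\tag{1}$$
Then, for labels close enough to $X-r$, any local minimum with loss close enough to $\|r\|^2$ is bad.

## 4 EXISTENCE OF A BAD LOCAL MINIMUM FOR GATED ACTIVATIONS

**Assumption 1.** *The function $\sigma$ is analytic on $\mathbb R$, and:*

*(a) $\sigma'$ has exactly one zero, which is negative, and changes sign there;*

*(b) $\sigma(0)=0$, and $\sigma(x)/x$ is nondecreasing on $(0,\infty)$;*

*(c) $\sigma'(x)\to1$ as $x\to\infty$, and $\sigma'(x)>1$ for some $x>0$.*

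**Lemma 1.** *GELU, SiLU, Swish with positive parameter, and Mish satisfy Assumption 1.*

*Proof.* Each has the form $x\phi(x)$ with $0<\phi<1$ and $\phi'>0$, where $1-\phi$ and $\phi'$ decay at least exponentially at $+\infty$. The ratio $\phi'/\phi$ is decreasing. For the normal and logistic distribution functions this is log-concavity. For Mish, $\phi'/\phi=4/(v^2+v+1+v^{-1})$ with $v=1+e^x$.

Now (b) is immediate, and (a) follows from $\sigma'/\phi=1+x\phi'/\phi$. For (c), note that $\sigma'\to1$, $\sigma'(0)<1$ and $\int_0^\infty(\sigma'-1)=0$. □

Define the *shape* of a strictly increasing triple $v$ by $\vartheta(v)=(v_2-v_1)/(v_3-v_1)$. A neuron with positive preactivations can raise the shape only by a limited amount, and the limit is attained at finite weights.

**Lemma 2.** *Under Assumption 1, fix $\theta\in(0,1)$. On the triples $0<v_1<v_2<v_3$ of shape $\theta$, the function $\vartheta(\sigma(v))$ attains a maximum $\Phi(\theta)\in(\theta,1)$. The maximizers form a compact set, and $\Phi$ is strictly increasing.*

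*Proof.* Let $\Gamma$ be the mean of $\sigma'$ on $[v_1,v_2]$ divided by its mean on $[v_2,v_3]$. Then
$$\frac{\vartheta(\sigma(v))}{1-\vartheta(\sigma(v))}=\frac{\theta}{1-\theta}\,\Gamma .$$
The function $\Gamma$ extends continuously to $0\le v_1\le v_3$. It equals 1 when $v_1=v_3$, is at most 1 when $v_1=0$ by (b), and tends uniformly to 1 as $v_3\to\infty$ by (c). Condition (c) also gives an interval in $(0,\infty)$ on which $\sigma''<0$, and there $\Gamma>1$. So the maximum is attained on a compact set in the interior.

Raising $v_2$ with $v_1,v_3$ fixed strictly raises both shapes. Hence $\Phi$ is strictly increasing. □

**Theorem 1.** *Let $\sigma$ satisfy Assumption 1 and let $x_1<x_2<x_3$. Suppose $Y$ is neither constant nor strictly monotone. Then every network, of any depth and widths, can attain zero loss and has a bad local minimum. For a narrow network this minimum is attracting.*

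*Proof.* Changing the sign of $Y$, we may assume $y_2\ge\max(y_1,y_3)$. Then $y_2$ exceeds the mean label $\bar y$. Changing the sign of $X$ and reversing the indices if necessary, we may also assume $\langle Y-\bar y,X\rangle\ge0$. Put $\theta_0=\vartheta(X)$ and $\theta_l=\Phi(\theta_{l-1})$.

Let $\mathcal P$ be the open set on which all entries of all $W_l$ and all hidden preactivations are positive. Increasing triples of shape at most $\theta$ are closed under positive combinations and addition of constants. By induction, every neuron of layer $l$ has an increasing output of shape at most $\theta_l$. On $\mathcal P$, the output therefore lies in the half-space
$$v_2\le(1-\theta_H)v_1+\theta_Hv_3 .$$

The vector $Y$ lies outside this half-space. Its nearest point $\hat Y$ in the half-space is its projection onto the span of $\mathbf 1$ and $(0,\theta_H,1)$. The covariance $\theta(y_2-\bar y)+(y_3-\bar y)$ is nonnegative at $\theta_0$, hence positive at $\theta_H$. Thus $\hat Y$ is increasing and has shape $\theta_H$.

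Increasing triples of equal shape differ by an increasing affine map. We can therefore give all neurons of layer $l$ a common maximizer for $\theta_{l-1}$ as preactivation, and then produce the output $\hat Y$, using positive weights only. This point minimizes $\mathcal R$ on $\mathcal P$, and its loss is positive. In a narrow network, every minimizer on $\mathcal P$ must use a maximizer at each layer. The minimizers then form a compact set, so they are attracting.

To attain zero loss, shift the common bias of the last hidden layer from $-\infty$ to $+\infty$. Let $v$ be the output of one of its neurons. The vector $(v_2-v_1,v_3-v_2)$ travels from the negative quadrant to the positive quadrant. By (a), it avoids $[0,\infty)\times(-\infty,0]$. It therefore meets the ray through $(y_1-y_2,y_2-y_3)$, and there the output layer fits $Y$ exactly. □

**Remark 1.** Three independent labels with a common continuous distribution satisfy the hypothesis with probability $2/3$.

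## 5 EXISTENCE OF A BAD LOCAL MINIMUM FOR SOFTPLUS

### 5.1 A local minimum in the narrow networks

Let $\sigma(x)=\log(1+e^x)$. Up to affine maps, a SoftPlus neuron is the time-$t$ flow of $\dot y=e^{-\omega y}$:
$$\varphi_{t,\omega}(y)=\omega^{-1}\log(e^{\omega y}+\omega t).$$
Indeed, set $y_0=x$, $y_l=\varphi_{t_l,\omega_l}(y_{l-1})$ and $z_l=\omega_ly_{l-1}-\log(\omega_lt_l)$. Then $h_l=\omega_ly_l-\log(\omega_lt_l)$. The narrow networks with $w_1,\dots,w_H>0$ thus have smooth coordinates $t_l>0$, $\omega_l=w_1\cdots w_l$, $\alpha_0,\alpha_1$, in which
$$F=\alpha_0+\alpha_1G,\qquad G=\varphi_{t_H,\omega_H}\circ\dots\circ\varphi_{t_1,\omega_1}.\tag{2}$$
Estimates for $G$ depend on the total time $\sum t_l$ and not on $H$.

For any narrow network, put $p_l=R\cdot\partial F/\partial h_l\in\mathbb R^N$ and define the *splitting form*
$$B_l(\alpha,\beta)=\langle p_l,\ \sigma''(z_l)(\alpha h_{l-1}+\beta)^2\rangle .$$

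**Proposition 1.** *For each $N\ge5$ there is a nonempty open set of data on which the narrow SoftPlus network of every depth has an attracting bad local minimum with all $w_l>0$. If $N\ge6$, the set can be chosen so that every $B_l$ is positive definite.*

*Proof.* See Appendix A.1. □

### 5.2 Local minimum embedding and the wider networks

**Lemma 3.** *Consider a local minimum of a narrow network with smooth activation, at which every $w_l\ne0$ and every $B_l$ is positive definite. Replace the $l$-th hidden neuron by $d_l$ copies that share its outgoing weight equally. The result is a local minimum of the wider network.*

*Proof.* Near the embedded point, write row $j$ of $W_l$ as its sum $w_{l,j}$ times a row with sum one. Let $\Lambda_l$ be the matrix of these normalized rows. Define row vectors by $\pi_L=1$ and $\pi_{l-1}=\pi_l\Lambda_l$. Let $\bar W$ consist of the means $\sum_j\pi_{l,j}(w_{l,j},b_{l,j})$, and let $e$ consist of the differences $(w_{l,j},b_{l,j})-(w_{l,1},b_{l,1})$, $j\ge2$. Then $(\Lambda,\bar W,e)$ are local coordinates.

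At $e=0$, the network computes the narrow network $\bar W$. Its derivative in $(w_{l,j},b_{l,j})$ is $\pi_{l,j}$ times the corresponding narrow derivative. Hence $\partial_eF=0$ whenever $e=0$.

Now fix $(\Lambda,\bar W)$ at the embedded point, and let $(\alpha_{l,j},\beta_{l,j})$ be the deviations from the means. Each neuron reads the average of the preceding layer, so the loss changes by
$$\sum_l\frac1{d_l}\sum_jB_l(\alpha_{l,j},\beta_{l,j})+O(|e|^3).$$
The Hessian in $e$ is therefore positive definite, and it remains so nearby. Thus $\mathcal R(\Lambda,\bar W,e)\ge\mathcal R(\Lambda,\bar W,0)$ locally, and the right side is the narrow loss at $\bar W$. □

A wider network realizes every narrow one, so an embedded bad minimum stays bad. We obtain the following.

**Theorem 2.** *For SoftPlus and each $N\ge6$, there is one nonempty open set of data on which every network, of any depth and widths, has a bad local minimum. For narrow networks $N\ge5$ suffices, and the minimum is attracting.*

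## 6 EXISTENCE OF A BAD LOCAL MINIMUM FOR TANH AND SIGMOID

Sigmoid and Tanh networks differ by an invertible affine change of weights, so we take $\sigma=\tanh$.

### 6.1 A local minimum in the narrow networks

Put
$$M_\tau(x)=\frac{x}{1+\tau x},\qquad T_t(x)=\frac{\tanh(\sqrt{3t}\,x)}{\sqrt{3t}}=x-tx^3+\tfrac65t^2x^5+O(t^3).$$
For $v>0$, the addition formula gives
$$\tanh(vy+c)=\tanh c+v\operatorname{sech}^2c\cdot M_\tau(T_t(y)),\qquad t=v^2/3,\quad\tau=v\tanh c .$$
Apply this to each layer in turn, and set $\xi_1=0$, $\xi_{l+1}=\xi_l+\tau_l$ and $\gamma=\xi_{H+1}$. Since $M_a\circ M_b=M_{a+b}$, a narrow network with $w_1,\dots,w_H>0$ becomes
$$F=\alpha_0+\alpha_1M_\gamma(G),\qquad G=E_{t_H,\xi_H}\circ\dots\circ E_{t_1,\xi_1},\tag{3}$$
where
$$E_{t,\xi}(x)=M_{-\xi}(T_t(M_\xi(x)))=x-\frac{tx^3}{1+\xi x}+O(t^2).$$
The variables $\alpha_0,\alpha_1,\gamma,t_1,\dots,t_H,\xi_2,\dots,\xi_H$ are smooth coordinates, subject only to $(\xi_{l+1}-\xi_l)^2<3t_l$.

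With $A=\sum t_l$, the coefficient of $x^3$ in $G$ is $-A$, and the coefficient of $x^5$ is
$$\tfrac32A^2-\tfrac3{10}\sum_lt_l^2-\sum_lt_l\xi_l^2 .$$
For fixed $A$, the latter has a nondegenerate maximum when all $t_l$ are equal and $\xi=0$. A residual that rewards this one coefficient therefore fixes all the layers at once. Six samples are enough to isolate it.

**Theorem 3.** *For each $N\ge6$ there is one data set on which the narrow Tanh network of every depth has a bad local minimum with positive definite Hessian. For each depth, this attracting minimum persists on an open neighborhood of the data.*

*Proof.* See Appendix A.2. □

**Remark 2.** One example has inputs $\pm0.1,\pm1,\pm2$ and labels close to $\pm3.19,\pm0.59,\pm2.05$.

### 6.2 A local minimum in networks of bounded width

In a wider network, we let one neuron per layer carry the signal as in (3), while the others add small corrections. The same corrections are reused in every second layer, so the number of conditions on the residual does not grow with the depth.

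**Theorem 4.** *Let $N\ge8d^3$. Every Tanh network with widths at most $d$, of any depth, has a bad local minimum with positive definite Hessian on a nonempty open set of data.*

*Proof.* See Appendix A.3. □

## 7 NON-EXISTENCE OF A BAD LOCAL MINIMUM WITH FEWER SAMPLES

**Theorem 5.** *Every local minimum has zero loss in each of the following cases.*

*(i) Assumption 1 holds and $N\le2$.*

*(ii) The network is a narrow SoftPlus network, $N\le4$, and $\langle Y-\bar y,X\rangle\ne0$.*

*(iii) The network is a narrow Tanh or Sigmoid network, $L\ge3$, $N\le5$, and $\langle Y-\bar y,X\rangle\ne0$.*

*Proof.* See Appendix A.4. □

For $N\ge2$ the excluded data have measure zero, and for $N=1$ the output bias fits the label.

**Corollary 1.** *Fix any depth $L\ge3$. The least $N$ for which the narrow network has a bad local minimum on a set of data of positive measure is 3 for GELU, SiLU, Swish and Mish, 5 for SoftPlus, and 6 for Tanh and Sigmoid. For the first four activations it is 3 in every architecture.*

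## 8 CONCLUSION AND FUTURE WORK

For the seven activations considered, the number of samples needed for a bad local minimum on an open set of data does not grow with the depth. Our proofs use the structure of each family and do not cover a general analytic activation. For Tanh, we do not know whether one number of samples works for all widths and depths together, or whether one open set works for all depths. The exact threshold for wide SoftPlus networks and the case of vector inputs also remain open.

## REFERENCES

A. Agrachev and Yu. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

Anonymous. Existence of a bad local minimum of neural networks with general smooth activation functions. Manuscript under double-blind review, n.d.

P. Auer, M. Herbster, and M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1996.

T. Ding, D. Li, and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Mathematics of Operations Research*, 2022. Statements are quoted from arXiv:1911.01413.

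T. Ding, D. Li, and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13(3):317–327, 2000.

F. He, B. Wang, and D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. *ICLR*, 2020.

C. Josz and X. Li. Certifying the absence of spurious local minima at infinity. arXiv:2303.03536, 2023.

P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.

D. Li, T. Ding, and R. Sun. On the benefit of width for neural networks: Disappearance of basins. *SIAM Journal on Optimization*, 2022.

Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. *JMLR*, 22, 2021.

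L. Venturi, A. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 20, 2019.

C. Yun, S. Sra, and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.

## A APPENDIX

In A.1 and A.2, all constants are independent of $H$.

### A.1 Proof of Proposition 1

**Step 1: the data.** Let $x_1<\dots<x_N$ and $n=\min(N,6)$. Choose $r$, supported on the last $n$ samples, whose inner products with the first $n$ of the functions
$$1,\quad x,\quad e^{-x},\quad xe^{-x},\quad x^2e^{-x},\quad e^{-2x}$$
are the first $n$ entries of $(0,0,0,0,\mu,-\mu)$, where $\mu>0$. This is possible because, by Rolle's theorem, a nonzero combination of these $n$ functions has at most $n-1$ real zeros counted with multiplicity.

Let $x_N\downarrow x_{N-1}$. By the same zero bound, the functional $f\mapsto\langle r,f(X)\rangle$ converges to a combination of $n-1$ point values and a term $cf'(x_{N-1})$. We claim that $c\ne0$.

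- If $n=5$, no nonzero combination of four point values annihilates the first four functions.
- If $n=6$, the functional also annihilates $x^2e^{-x}+e^{-2x}$. The operator $\partial^2(\partial+1)^2$ maps this function to $2e^{-x}+4e^{-2x}>0$ and kills the first four. By Rolle's theorem, no nonzero combination of five point values annihilates all five.

Hence $|r_N|\to\infty$.

Write $\hat r(\omega)=\langle r,e^{-\omega X}\rangle$, and let $D$ be the distance from $e^{-X}$ to $\operatorname{span}\{\mathbf 1,X\}$. In the limit, $\hat r(2)/\mu$ stays bounded and $D$ stays away from zero. Choose $\mu$ small and then $x_N$ close to $x_{N-1}$, so that $\hat r(2)<D^2$ and (1) holds for $s=(0,\dots,0,1)$. This $s$ is a limit of outputs at every depth and for all nearby inputs: the first layer approximates a ReLU, and the others approximate the identity.

Note that $\hat r(1)=\hat r'(1)=0$ and $\hat r''(1)=\mu$. For small $\delta>0$ we thus have $\hat r\ge0$ on $[1-\delta,1+\delta]$ and $\pm\hat r'(1\pm\delta)>0$.

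**Step 2: minimizing over a box.** Choose $\delta,\rho,\eta>0$ in this order, each sufficiently small given the preceding ones. For data within $\eta$ of $(X,X-r)$, minimize the loss in the coordinates (2) over
$$\alpha\in\mathbb R^2,\qquad t_l\ge0,\qquad t:=\textstyle\sum_lt_l\le\rho,\qquad|\omega_l-1|\le\delta .$$
Integrating the flow gives
$$G=x+\sum_lt_le^{-\omega_lx}-\tfrac12t^2e^{-2x}+O(\delta t^2+t^3),\qquad\frac{\partial G}{\partial y_l}=1+O(t).$$
The optimal $\alpha$ depends continuously on the other variables and equals $(0,1)+O(t+\eta)$. So a minimizer exists, and its residual is $r+O(\rho+\eta)$. We exclude three kinds of boundary point.

*The face $t=\rho$.* For the data $(X,X-r)$ and optimal $\alpha$,
$$\mathcal R-\|r\|^2=\|\alpha_0+\alpha_1G-X\|^2+2\alpha_1\langle r,G\rangle\ge t^2\big(D^2-\hat r(2)-O(\delta+t)\big).$$
The loss on this face exceeds the loss at $t=0$ by a fixed multiple of $\rho^2$. Moving the data changes both by $O(\eta)$, so no minimizer has $t=\rho$.

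*The faces $\omega_l=1\pm\delta$ with $t_l>0$.* Here $\partial_{\omega_l}\mathcal R=2t_l(\hat r'(\omega_l)+O(\rho+\eta))$, so moving inward lowers the loss.

*The face $t=0$.* We restrict to data for which the residual of the best affine fit has negative inner product with $e^{-X}$. Increasing $t_1$ at $\omega_1=1$ then lowers the loss. This is an open condition independent of $H$, and it holds for $Y=X-r+\eta'e^{-X}$ with small $\eta'>0$.

If a minimizer has some $t_l=0$, delete that layer and split a layer of positive time, using $\varphi_{u,\omega}=\varphi_{u/2,\omega}\circ\varphi_{u/2,\omega}$. Repeating this gives a minimizer in the interior of the box. It is a local minimum, and it is bad by (1).

A limit in weight space of interior minimizers is a minimizer with every $t_l>0$, so it is again interior. The minimum is therefore attracting.

**Step 3: the splitting forms.** Let $N\ge6$, and write $o(1)$ for $O(\delta+\rho+\eta)$. On the samples, put $y=y_{l-1}$ and $u=1-\sigma'(z_l)$. Then
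$$p_l=r+o(1),\qquad y=X+o(1),\qquad u=t_l(e^{-X}+o(1)),\qquad\sigma''(z_l)=u-u^2 .$$
Stationarity in layers $l$ and $l+1$ makes $p_l$ orthogonal to $\mathbf 1$, $\sigma(z_l)$, $\sigma'(z_l)$ and $z_l\sigma'(z_l)$. It is therefore orthogonal to $u$ and to
$$\sigma(z_l)-z_l\sigma'(z_l)=z_lu-\log(1-u).$$
Since $z_l-\omega_ly$ is constant, it follows that $\langle p_l,yu\rangle=O(t_l^2)$. In the basis $(y,\mathbf 1)$, the matrix of $B_l$ is
$$\begin{pmatrix}t_l(\mu+o(1))&O(t_l^2)\\ O(t_l^2)&t_l^2(\mu+o(1))\end{pmatrix}.$$
This is positive definite because $0<t_l\le\rho$. □

### A.2 Proof of Theorem 3

**Step 1: the data.** Take inputs in $[-2,2]$ that are symmetric about zero and include the six points $\pm c,\pm1,\pm2$. Let $\kappa$ be the squared distance from $X^3$ to $\mathbb RX$, and put $\mu=\kappa/6$. On the six points set
$$r_i=-\mu\Big/\prod_{j\ne i}(x_i-x_j),$$
with the product over the other five, and set $r_i=0$ elsewhere. This is a multiple of a fifth divided difference. So $r$ is odd, $r\perp X^k$ for $k\le4$, and $\langle r,X^5\rangle=-\mu$.

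The vector $s=\operatorname{sign}X$ is a limit of outputs at every depth. As $c\to0$ with the other inputs fixed, $\kappa$ has a positive limit and $\langle X-r,s\rangle\to\infty$. Fix $c$ so that (1) holds, and set
$$Y=X-\epsilon X^3-r$$
for a small $\epsilon>0$.

**Step 2: estimates uniform in the depth.** For small complex $t,\xi$ and $|x|\le4$, we have $|E_{t,\xi}(x)-x|\le C|t|$. Hence there is $\rho>0$ such that, for $|x|\le2$, all partial compositions in (3) are holomorphic and uniformly bounded on $\|t\|_1<\rho$, $\|\xi\|_\infty<\rho$. By Cauchy's estimates, their partial derivatives of any fixed order are $O(1)$ on the region of half this size.

The function $G$ does not depend on $\xi_l$ when $t_l=0$. At $\xi=0$, $t_l\ge0$, we therefore have
$$\partial_{\xi_l}G=O(t_l),\qquad\partial_{\xi_l}^2G=t_l(-2x^5+O(A)),\qquad\partial_{\xi_k}\partial_{\xi_l}G=O(t_kt_l)\quad(k\ne l).\tag{4}$$

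Next let $S_a(x)=x/\sqrt{1+2ax^2}$. Then $S_a\circ S_b=S_{a+b}$ and $T_t-S_t=-\frac3{10}t^2x^5+O(t^3)$. Replacing the factors $T_{t_l}$ by $S_{t_l}$ one at a time gives, at $\xi=0$,
$$G=S_A+J,\qquad J=\sum_lt_l^2K_l(t;x).$$
Each $K_l$ is holomorphic and uniformly bounded on a fixed $\ell^1$ ball, and $K_l(0;x)=-\frac3{10}x^5$. With $m=\max_lt_l$, it follows that
$$\partial_{t_k}J=-\tfrac35t_kx^5+O(Am),\qquad\partial_{t_k}\partial_{t_l}J=\delta_{kl}\big(-\tfrac35x^5+O(A)\big)+O(m).\tag{5}$$

**Step 3: a critical point.** Set $\alpha_0=\gamma=0$ and $\xi=0$, and minimize over $\alpha_1\in\mathbb R$, $t_l\ge0$, $A\le4\epsilon$. The optimal $\alpha_1$ is $1+O(\epsilon)$. With this choice, $R=r+O(\epsilon)$ and
$$\begin{aligned}\mathcal R-\|r\|^2&=\kappa(A-\epsilon)^2-3\mu A^2+\tfrac35\mu\|t\|_2^2+O(\epsilon^3)\\&=\kappa\big[\tfrac12(A-2\epsilon)^2-\epsilon^2+\tfrac1{10}\|t\|_2^2\big]+O(\epsilon^3).\end{aligned}$$
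The bracket is at most $-\frac35\epsilon^2$ when $A=2\epsilon$, and at least $\epsilon^2$ when $A\in\{0,4\epsilon\}$. So a minimizer has $0<A<4\epsilon$.

By (5),
$$\frac{\partial_{t_k}\mathcal R}{2\alpha_1}=\langle R,\partial_AS_A\rangle+\tfrac35\mu t_k+O(\epsilon m).$$
At a minimizer this is nonnegative for every $k$, and it vanishes when $t_k=m$. Hence every $t_k\ge m/2$. The minimizer is therefore interior, and $Hm\le8\epsilon$.

Negating $(\alpha_0,\gamma,\xi)$ replaces $F(x)$ by $-F(-x)$, which preserves the loss. Thus the point is critical in all variables, and its Hessian splits into a block for $(\alpha_1,t)$ and a block for $(\alpha_0,\gamma,\xi)$.

**Step 4: the Hessian.** Dots denote derivatives along a line, so that $\frac12\ddot{\mathcal R}=\|\dot F\|^2+\langle R,\ddot F\rangle$.

In the first block, (5) and $Hm\le8\epsilon$ give
$$\dot G=-\dot AX^3+O(\epsilon)(|\dot A|+\|\dot t\|_2),\qquad\ddot G=\big(3\dot A^2-\tfrac35\|\dot t\|_2^2\big)X^5+O(\epsilon)(\dot A^2+\|\dot t\|_2^2).$$
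Consequently,
$$\tfrac12\ddot{\mathcal R}=\|\dot\alpha_1X-\dot AX^3\|^2-3\mu\dot A^2+\tfrac35\mu\|\dot t\|_2^2+O(\epsilon)(\dot\alpha_1^2+\dot A^2+\|\dot t\|_2^2).$$
The first term controls $\dot\alpha_1^2+\dot A^2$ and is at least $6\mu\dot A^2$. So this block is positive definite for small $\epsilon$.

In the second block, put $\nu^2=\sum t_l\dot\xi_l^2$, so that $\sum t_l|\dot\xi_l|\le\sqrt A\,\nu$. By (4), $\dot G=O(\sqrt\epsilon\,\nu)$ and $\ddot G=\nu^2(-2X^5+O(\epsilon))$. Moreover,
$$\dot F=\dot\alpha_0+\alpha_1(\dot G-\dot\gamma G^2),\qquad\ddot F=\alpha_1(\ddot G-4\dot\gamma G\dot G+2\dot\gamma^2G^3),$$
and $\langle R,G^3\rangle=O(\epsilon)$. Hence
$$\tfrac12\ddot{\mathcal R}=\|\dot\alpha_0-\dot\gamma X^2\|^2+2\mu\nu^2+O(\sqrt\epsilon)(\dot\alpha_0^2+\dot\gamma^2+\nu^2),$$
which is also positive definite.

One small $\epsilon$ therefore works for all $H$. The loss is $\|r\|^2+O(\epsilon^2)$, so the minimum is bad by (1). For each $H$, the implicit function theorem continues it to nearby data, where it remains bad by continuity. □

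### A.3 Proof of Theorem 4

**Step 1: the residual.** Let $\mathcal U$ consist of $n=2d-2$ functions $U(x)=\tanh(\omega_Ux)$ whose positive frequencies are linearly independent over $\mathbb Q$. Put $\mathcal V=\mathcal U\cup\{1,x\}$. With $U\ne V$ ranging over $\mathcal U$, consider the list
$$\begin{gathered}x^k\ (k\le5),\qquad x^kU\ (k\le2),\qquad x^kU'\ (k\le3),\qquad U'V,\\ U'V'f\quad(f\in\mathcal V\setminus\{U,V\}),\qquad U''fg\quad(f,g\in\mathcal V\setminus\{U\}).\end{gathered}\tag{6}$$
Counting equal products once, it has $n^3+2n^2+7n+6<8d^3$ members.

These functions are linearly independent. To see this, fix $U$. At its poles the other members of $\mathcal U$ are finite, and by Kronecker's theorem their values accumulate at every point of $(i\mathbb R)^{n-1}$. So a polynomial in $x$ and these other members that vanishes at all poles of $U$ is zero, as one sees from its leading coefficient in $x$.

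In a linear relation, the triple poles now eliminate the terms $U''fg$. The double poles then eliminate all terms containing $U'$, since $V'=\omega_V(1-V^2)$ and the monomials $V^2f$ are distinct. The simple poles eliminate the terms $x^kU$, and only powers of $x$ remain.

Choose $X$ so that the functions (6) are independent on the samples. Choose $r$ with
$$\langle r,x^5\rangle=-\mu,\qquad\langle r,U''f^2\rangle=\mu\quad(f\in\mathcal V\setminus\{U\}),$$
and orthogonal to all other members of (6). Here $\mu>0$ is small, depending only on $X$ and $\mathcal U$. From $UU'=-U''/(2\omega_U)$ we also obtain
$$\langle r,UU'\rangle=-\frac{\mu}{2\omega_U},\qquad\langle r,U'V'U\rangle=0 .\tag{7}$$

Some nonzero vector is orthogonal to all of (6). It has nonzero inner product with some step vector $s=(\mathbf 1_{x_i>c})_i$, and $s$ is a limit of outputs. Adding a large multiple of this vector to $r$, we may assume (1).

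**Step 2: coordinates.** Call one neuron in each hidden layer the carrier, and call the others side neurons. Divide $\mathcal U$ into two halves, one for the odd layers and one for the even layers. Assign to each side neuron $j$ a function $U_j$ from the appropriate half, without repetition within a layer.

Where the weights along the path from the input through the carriers to the output are positive, the network has the form $y_0=x$, $F=\alpha_0+\alpha_1y_H$, with
$$u_j=U_j\Big(y_{l-1}+p_j+q_jy_{l-1}+\sum_ks_{jk}u_k\Big),\qquad y_l=M_{\xi_{l+1}-\xi_l}(T_{t_l}(y_{l-1}))+\sum_ja_ju_j .$$
Here $j$ and $k$ run over the side neurons of layers $l$ and $l-1$, and $\xi_1=0$.

These are coordinates on an open subset of the full weight space. The vector $\theta_j=(p_j,q_j,(s_{jk})_k)$ encodes all incoming parameters of neuron $j$. The number $a_j$ encodes its weight to the next carrier, or to the output. The remaining parameters are those of (3).

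**Step 3: expansion.** Replace $t_l,a_j$ by $\epsilon^2t_l,\epsilon^2a_j$, and replace $\xi_2,\dots,\xi_H,\theta_j$ by $\epsilon\xi_2,\dots,\epsilon\xi_H,\epsilon\theta_j$. Set
$$\alpha_0=\epsilon^2\beta_0,\qquad\alpha_1=1+\epsilon^2\beta_1,\qquad\xi_{H+1}=\epsilon^2\beta_2 .$$
In terms of the unscaled variables, $\tilde y_l=M_{-\xi_{l+1}}(y_l)$ satisfies
$$\tilde y_l=E_{t_l,\xi_l}(\tilde y_{l-1})+(1+\xi_{l+1}x)^2\sum_ja_ju_j+O(\epsilon^5).$$
In terms of the scaled variables, put
$$Z_l=-t_lx^3+\sum_{j\text{ in layer }l}a_jU_j,\qquad\ell_j=p_j+q_jx+\sum_ks_{jk}U_k .$$
Iteration gives $F=x+\epsilon^2F_2+\epsilon^3F_3+\epsilon^4F_4+O(\epsilon^5)$, where
$$F_2=\beta_0+\beta_1x-\beta_2x^2+\sum_lZ_l .$$
The term $F_3$ is a combination of $x^4$, $xU_j$, $x^2U_j'$ and $U_j'\ell_j$. Thus $r$ is orthogonal to $F_2$ and $F_3$.

The terms of $F_4$ that contain $\beta$ are combinations of $x^2,x^3,x^4,U,xU$, so they are also orthogonal to $r$. The rest of $F_4$ is
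$$\sum_{k<l}Z_l'Z_k+\sum_l\big(\tfrac65t_l^2-t_l\xi_l^2\big)x^5+\sum_ja_j\Big(\tfrac12U_j''\ell_j^2+U_j'\sum_ks_{jk}U_k'\ell_k+\Xi_j\Big).$$
Here $\Xi_j$ is a function-valued quadratic form in $(\xi,\theta)$ that vanishes at $\xi=0$.

Take $Y=X+\epsilon^2Z^*-r$, where $Z^*$ lies in the span of $\mathbf 1,X,X^2,X^3$ and the vectors $U(X)$. Then $\epsilon^{-4}(\mathcal R-\|r\|^2)$ extends analytically to $\epsilon=0$. Write $A=\sum t_l$ and $A_U=\sum_{U_j=U}a_j$. By Step 1 and (7), the value at $\epsilon=0$ is $\Psi_1+\Psi_2$, where
$$\begin{aligned}\Psi_1&=\|F_2-Z^*\|^2+\mu\Big[\tfrac35\sum_lt_l^2-3A^2+\sum_U\frac1{2\omega_U}\Big(\sum_{U_j=U}a_j^2-A_U^2\Big)\Big],\\ \Psi_2&=2\mu\sum_lt_l\xi_l^2+\sum_ja_j\big(\mu|\theta_j|^2+2\langle r,\Xi_j\rangle\big).\end{aligned}$$

**Step 4: the minimum.** The vector $F_2$ is an injective linear function of $(\beta,A,(A_U))$. For small $\mu$, the quadratic polynomial $\Psi_1$ therefore has positive definite Hessian in $(\beta,t,a)$.

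Consider the point $\beta=0$, $t_l=1$, $a_j=\eta$, $\xi=0$, $\theta=0$. Since $|\sum_j\langle r,\Xi_j\rangle|\le C|\xi|(|\xi|+|\theta|)$, the quadratic form $\Psi_2$ in $(\xi,\theta)$ is positive definite for small $\eta>0$. At this point, the differential of the bracket in $\Psi_1$ depends only on the variations of $A$ and the $A_U$. We can therefore choose $Z^*$ so that $\Psi_1$ is stationary there.

The point is then a nondegenerate local minimum of $\Psi_1+\Psi_2$. The implicit function theorem gives a nondegenerate local minimum of $\mathcal R$ for small $\epsilon>0$. It lies in the coordinate chart, because the scaled $\xi_l$ are near 0 and the scaled $t_l$ are near 1. Its loss tends to $\|r\|^2$, so it is bad by (1). It persists for nearby data as in A.2. □

### A.4 Proof of Theorem 5

**Part (i).** The case $N=1$ is clear. For $N=2$, put $\Delta=F(x_1)-F(x_2)$. Optimizing $b_L$ leaves the loss $\frac12(\Delta-y_1+y_2)^2$. So a local minimum with positive loss is a local extremum of $\Delta$. Since $\Delta$ is linear in $W_L$, this forces $h_H(x_1)=h_H(x_2)$.

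Suppose that $h_l(x_1)=h_l(x_2)$ at a local extremum, where $l\ge1$. Then $\Delta=0$, and nearby zeros of $\Delta$ are also local extrema. Moving the parameters above layer $l$ keeps $\Delta=0$, so by analyticity we may assume that every $\partial F/\partial h_{l,j}$ is nonzero.

If $z_{l,j}(x_1)\ne z_{l,j}(x_2)$, scaling and shifting this neuron moves the two values independently. At one of them $\sigma'\ne0$, which contradicts stationarity. Hence $z_l(x_1)=z_l(x_2)$.

We may now also move $b_l$ so that every $\sigma'(z_{l,j})$ is nonzero. Stationarity in $W_l$ gives $h_{l-1}(x_1)=h_{l-1}(x_2)$. Descending through the layers yields $x_1=x_2$, a contradiction.

**Zero weights in (ii) and (iii).** Suppose that $w_k=0$ at a local minimum, so that $F\equiv\bar y$. We can perturb the other parameters and restore this constant with $b_L$, and the point remains a local minimum. In particular, we can make $w_l\ne0$ for $l>k$.

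Stationarity in $w_k$ then gives $\langle Y-\bar y,h_{k-1}(X)\rangle=0$. This holds for an open set of lower-layer parameters, hence for all of them by analyticity. If $k>1$, differentiate in $w_1$ at $w_1=0$, with the other weights nonzero. In either case $\langle Y-\bar y,X\rangle=0$, which was excluded. So all $w_l$ are nonzero, and $\partial F/\partial z_1$ and $\partial F/\partial h_1$ have no zeros.

**Part (ii).** Put $q=R\cdot\partial F/\partial z_1$ and $z=z_1(X)$. Stationarity in the first two layers makes $q$ orthogonal to
$$1,\qquad z,\qquad1/\sigma'(z),\qquad\sigma(z)/\sigma'(z).$$
The second derivative of a combination of these functions has the form $e^{-z}(c_1+c_2(\sigma-\sigma'))$, and $(\sigma-\sigma')'=(\sigma')^2>0$. By Rolle's theorem, a nontrivial combination has at most three zeros. The four vectors therefore span $\mathbb R^N$ when $N\le4$, and $R=0$.

**Part (iii).** Put $u=h_1(X)$. Stationarity in $b_2,w_2,b_1,b_3,w_3$ makes $p_1=R\cdot\partial F/\partial h_1$ orthogonal to
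$$1,\qquad u,\qquad1-u^2,\qquad\cosh^2z_2,\qquad\cosh z_2\sinh z_2 .$$
These have the same span as $1,u,u^2,e^{2w_2u},e^{-2w_2u}$. The third derivative of a nontrivial combination either vanishes identically or has at most one zero. So the combination has at most four zeros. The five vectors therefore span $\mathbb R^N$ when $N\le5$, and $R=0$. □
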